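# OUTER APPROXIMATIONS FOR NONCONVEX SEMI-INFINITE INEQUALITIES: AN EXPONENTIAL GAP BETWEEN REGULARITY AND HEREDITARY REGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We call a smooth semi-infinite inequality on a box *regular* if its max function has no stationary point with nonnegative value, and *hereditarily regular* if the same holds for every discretization. We compare these assumptions by counting scans of the index set and selected constraints; computations with constraints already selected are not counted. For hereditarily regular problems in two design variables, a randomized outer approximations method finds and verifies a feasible point at expected cost $O(\log^2(L/\varepsilon))$, where $L$ is a Lipschitz constant and $\varepsilon$ is the regularity margin. Under regularity alone, the worst-case cost in two variables is $\varepsilon^{-1/4+o(1)}$, even when discretization points can be chosen by a global solver. In higher dimensions, the gap persists for problems whose feasible set is locally delimited by a bounded number of constraints.

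## KEY WORDS

Semi-infinite inequalities, outer approximations, constraint dropping, finite termination, randomized algorithms, lower bounds.

## 1. INTRODUCTION

The requirement that a system response stay below a given envelope leads to the problem of finding a design vector $x$ such that

$$\psi(x)\triangleq\max_{y\in \mathbf Y}\phi(x,y)\le 0. \tag{1.1}$$

Outer approximations methods [Bla.1, Gon.1] replace $\mathbf Y$ by a finite subset, work on the resulting inequalities, and scan $\mathbf Y$ to decide how the subset should change. Polak and He [Pol.1] showed that such a method terminates finitely if its iterates are bounded and $\psi$ has no stationary point with $\psi\ge 0$. They pointed out that the discretized problems may still have such points, and that excluding them is a considerably stronger hypothesis. We call these two hypotheses *regularity* and *hereditary regularity*. Their proof is by contradiction, and it does not tell how many scans and constraints are needed under either one.

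Convergence rates are known for convex problems [Ous.1], and locally under second order conditions [Sei.1]. For nonconvex problems, finite termination can be obtained with global solvers [Mit.1], which have also been used to choose the most useful discretization points [Tur.1]. Logarithmic bounds on the number of scans are provided by Clarkson's method [Cla.1] and its abstract versions [Ame.1, Gar.1]. These require an objective, or a solution rule, whose outcome is determined by a bounded number of constraints. Hereditary regularity does not come with such a rule. For instance, the inequalities $x_2\ge g(x_1,y)$ on the unit square are hereditarily regular for every smooth $g<1$, although their lowest feasible point can depend on arbitrarily many of them.

We prove the following results for smooth problems on $[0,1]^n$ with $\mathbf Y=[0,1]$, Lipschitz constant $L$ and regularity margin $\varepsilon$. Cost means the number of scans and selected constraints. Work on the finite subproblems is not counted.

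(i) For $n=2$, hereditarily regular problems can be solved, with verification, at expected cost $O(\log^2(L/\varepsilon))$, with only $O(\log(L/\varepsilon))$ constraint functions stored at a time (Theorem 2.2). We assume no convexity and no quantitative regularity of the discretizations, and $\varepsilon$ need not be known.

(ii) For every $n\ge2$, regular problems require cost $\varepsilon^{-1/4+o(1)}$ in the worst case. This holds even for randomized methods which select discretization points by globally maximizing arbitrary criteria (Theorem 3.1). For $n=2$ and this class of methods, the exponent is exact (Theorem 3.2).

(iii) For every $n$, hereditarily regular problems with known margin can be solved at polylogarithmic cost if a known, bounded number of constraints delimits the feasible set locally (Theorem 2.3). The hard problems in (ii) have this local property.

The main construction is the one behind (i). Given a trial point, we sample a few of the constraints that it violates. We then bisect along the boundary of the set they define, until we find a point which violates no new constraint. With probability at least $3/4$, this halves the number of violated constraints. The sampling estimate is the usual net argument [Hau.1], and (iii) applies the reweighting method of [Cla.1, Bro.1].

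The exponent in (ii) is known for a single smooth function accessed through values and gradients [Vav.1, Bub.1, Hol.1]. What is new is that it survives access to entire constraint functions and to a global solver. We borrow the hidden valley from [Vav.1], the use of unpredictable walks from [Bub.1], and the comparison of two coupled instances from [Aar.1].

## 2. THE MASTER ALGORITHM

Let $\mathbf X=[0,1]^n$ and $\mathbf Y=[0,1]$. We consider the problem

$$\mathbf{SP}:\quad\text{find } x\in\mathbf X\text{ such that }\psi(x)\le0. \tag{2.1}$$

**Assumption 2.1:** The functions $\phi$ and $\nabla_x\phi$ are defined and continuous for $y\in\mathbf Y$ and $x$ in a neighborhood of $\mathbf X$. On $\mathbf X\times\mathbf Y$, $\phi$ is Lipschitz in each argument with a known constant $L\ge1$, and $\nabla_x\phi(\cdot,y)$ is Lipschitz with constant 1. ■

The last constant is normalized by scaling $\phi$. For a nonempty compact $\mathbf E\subset\mathbf Y$, let

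$$\psi_{\mathbf E}(x)\triangleq\max_{y\in\mathbf E}\phi(x,y),\qquad K_{\mathbf E}(c)\triangleq\{x\in\mathbf X\mid\psi_{\mathbf E}(x)\le c\}, \tag{2.2a}$$

$$\theta_{\mathbf E}(x)\triangleq\min_{x+h\in\mathbf X}\ \max_{y\in\mathbf E}\{\phi(x,y)+\langle\nabla_x\phi(x,y),h\rangle+\tfrac12\|h\|^2\}-\psi_{\mathbf E}(x). \tag{2.2b}$$

Let $h_{\mathbf E}(x)$ be the minimizer in (2.2b). We omit the subscript when $\mathbf E=\mathbf Y$. The function $\theta_{\mathbf E}$ is the optimality function used in [Pol.1], adapted to a box. It is continuous and nonpositive.

A *trap* of $\mathbf E$ is a point $x\in\mathbf X$ with $\psi_{\mathbf E}(x)\ge0$ and $\theta_{\mathbf E}(x)=0$. Problem **SP** is *regular* if $\mathbf Y$ has no trap, and *hereditarily regular* if no finite subset of $\mathbf Y$ has one. By Helly's theorem, $\theta(x)+\psi(x)=\theta_{\mathbf E}(x)+\psi_{\mathbf E}(x)$ for some $\mathbf E$ with at most $n+1$ points. Hence hereditary regularity implies regularity. By compactness, every regular problem has a *margin*, by which we mean an $\varepsilon\in(0,\frac12]$ such that

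$$\theta(x)\le-\varepsilon\quad\text{whenever }\psi(x)\ge-\varepsilon. \tag{2.3}$$

Our methods use two operations, each of unit cost.

(a) A *scan* at $x$ returns $\phi(x,y)$ and $\nabla_x\phi(x,y)$ for all $y$ in a chosen subset of $\mathbf Y$. In this section the subset is always a finite grid.

(b) A *retrieval* of $y$ makes the function $\phi(\cdot,y)$ available for use in finite subproblems.

Computations with the information so obtained are exact and free of charge.

Until Theorem 2.3, our algorithms are for $n=2$. They obey the following rule: *after each retrieval, if some subset of the stored indices has a trap, stop and report it.* This check is unnecessary when the problem is known to be hereditarily regular.

Steps 2 and 3 below are the extra iteration and the Lipschitz stopping test of [Pol.1].

**Master Algorithm 2.1:**

Step 0: Set $\delta=1/(2L)$.

Step 1: Let $\mathbf D$ be the uniform grid with $\lceil L/\delta\rceil+1$ points in $\mathbf Y$. Use Scheme 2.1 to find $x\in\mathbf X$ with $\psi_{\mathbf D}(x)\le\delta$.

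Step 2: Set $x^+=x+h_{\mathbf D}(x)$ and scan at $x^+$.

Step 3: If $\psi_{\mathbf D}(x^+)+\delta\le0$, return $x^+$. Else replace $\delta$ by $\delta^2$ and go to Step 1. ■

**Outer Approximations Scheme 2.1:**

Data: A set $\mathbf D\subset\mathbf Y$ with $m$ points, and $\delta\in(0,1]$.

Step 0: Set $\eta=\delta/(2m)$, $k=\lceil2\log_2(6L/\eta)\rceil$ and $i=0$. Scan at any $x_0\in\mathbf X$.

Step 1: Set $\mathbf F_i=\{y\in\mathbf D\mid\phi(x_i,y)>2i\eta\}$. If $\mathbf F_i$ is empty, return $x_i$.

Step 2: Drop all stored constraints. Draw $k$ indices independently and uniformly from $\mathbf F_i$, retrieve them, and call their set $\mathbf E$.

Step 3: Choose $c\in[2i\eta,(2i+1)\eta]$ such that the boundary of $A\triangleq K_{\mathbf E}(c)$ has length $\ell\le4+L/\eta$.

Step 4: If $x_i\in A$, set $x_{i+1}=x_i$. Else obtain $x_{i+1}$ from Procedure 2.2. Increase $i$ by 1 and go to Step 1. ■

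Boundaries and interiors are taken in $\mathbb R^2$. We will see that $\partial A$ is a Jordan curve. Let $\gamma:[0,\ell]\to\partial A$ parametrize it by arc length, with $\gamma(0)=\gamma(\ell)$. We say that $s\in[0,\ell]$ is *accessible for* a finite set $\mathbf S$ if some path in $K_{\mathbf S}(c)\setminus\operatorname{int}A$ joins $x_i$ to $\gamma(s)$.

To *test* $t$ is to scan at $\gamma(t)$ and check whether

$$\phi(\gamma(t),y)\le c+\eta\quad\text{for all }y\in\mathbf D\setminus\mathbf F_i. \tag{2.4}$$

If (2.4) holds, the procedure returns $x_{i+1}=\gamma(t)$. Otherwise it retrieves one index $y(t)$ for which (2.4) fails.

**Boundary Bisection Procedure 2.2:**

Step 0: Test $0$. Set $a=0$, $b=\ell$ and $y(\ell)=y(0)$.

Step 1: Test $t=(a+b)/2$.

Step 2: Find an $s$ which is accessible for $\{y(a),y(t),y(b)\}$. If $s<t$, set $b=t$. Else set $a=t$.

Step 3: Keep only $\mathbf E\cup\{y(a),y(b)\}$ in storage and go to Step 1. ■

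**Lemma 2.1:** For any $n$, any nonempty finite $\mathbf D\subset\mathbf Y$ and any $x,x'\in\mathbf X$,

$$\psi_{\mathbf D}(x+h_{\mathbf D}(x))\le\psi(x)+\theta(x), \tag{2.5a}$$

$$\theta(x)\le\psi(x')-\psi(x)+\|x'-x\|^2. \tag{2.5b}$$

**Proof:** The expression in braces in (2.2b) lies between $\phi(x+h,y)$ and $\phi(x+h,y)+\|h\|^2$. The upper bound gives (2.5b). The lower bound shows that the left side of (2.5a) is at most $\psi_{\mathbf D}(x)+\theta_{\mathbf D}(x)$, and this quantity cannot decrease when $\mathbf D$ is replaced by $\mathbf Y$. ■

**Lemma 2.2:** Suppose that a nonempty finite set $\mathbf E$ has no trap, and let $c\ge0$. Then $K=K_{\mathbf E}(c)$ is nonempty and contractible. If $n=2$, it is homeomorphic to a closed disc.

**Proof:** Let $Z=\{x\in\mathbf X\mid\psi_{\mathbf E}(x)\ge c\}$. Call $y\in\mathbf E$ active at $x$ if $\phi(x,y)=\psi_{\mathbf E}(x)$.

If $z\in Z$, then $\theta_{\mathbf E}(z)<0$. Hence there is a $w_z\in\mathbf X$ with $\langle\nabla_x\phi(z,y),w_z-z\rangle<0$ for all $y$ active at $z$. After a small perturbation, $w_z\in\operatorname{int}\mathbf X$. For $x$ near $z$, every index active at $x$ is active at $z$, and so the same inequalities hold with $x$ in place of $z$ and $w_z$ unchanged.

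Use a Lipschitz partition of unity to combine the points $w_z$, taking the center of $\mathbf X$ on $\mathbf X\setminus Z$. This gives a Lipschitz map $w:\mathbf X\to\operatorname{int}\mathbf X$. Set $v(x)=w(x)-x$. By compactness there is a $\kappa>0$ such that

$$\langle\nabla_x\phi(x,y),v(x)\rangle\le-\kappa\quad\text{for }x\in Z\text{ and }y\text{ active at }x. \tag{2.6}$$

The forward flow of $v$ preserves $\mathbf X$, and it decreases $\psi_{\mathbf E}$ at rate at least $\kappa$ on $Z$. Hence every trajectory reaches $K$. The hitting time is lower semicontinuous because $K$ is closed. It is upper semicontinuous because $\psi_{\mathbf E}<c$ immediately after that time. Stopping the flow at the hitting time is therefore a deformation retraction of $\mathbf X$ onto $K$.

Near a boundary point $z$, the set $K$ is described by finitely many $C^1$ inequalities which hold with equality at $z$, possibly including sides of $\mathbf X$. Each has negative derivative in the direction $v(z)$. By the implicit function theorem, $K$ is locally the epigraph, in that direction, of a maximum of $C^1$ functions. For $n=2$ it is thus a compact contractible surface with boundary, which is a disc. ■

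The next lemma is what makes bisection possible. It says that a path cannot reach $\partial A$ from outside on both sides of a pair of excluded boundary points.

**Lemma 2.3:** Let $A,K\subset\mathbb R^2$ be such that $A$, $K$ and $A\cap K$ are homeomorphic to closed discs. Let $p,q$ be distinct points of $\partial A\setminus K$. Then no path in $K\setminus\operatorname{int}A$ joins the two components of $\partial A\setminus\{p,q\}$.

**Proof:** By the Schoenflies theorem we may assume that $A$ is the unit disc. Suppose that such a path $\pi_1$ exists. Join its endpoints by a path $\pi_2$ in $A\cap K$.

Let $\Lambda$ be the union of the chord $[p,q]$ and the two outward radial rays from $p$ and $q$. It separates the endpoints of $\pi_2$, so the intersection number of $\pi_2$ with $\Lambda$ is $\pm1$. Since $p,q\notin K$, the path $\pi_2$ misses both rays and the path $\pi_1$ misses the chord. Hence the loop formed by $\pi_1$ and $\pi_2$ has intersection number $\pm1$ with the chord, and so its winding numbers about $p$ and $q$ differ.

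But this loop is contractible in $K$, which contains neither point. Both winding numbers are therefore zero, a contradiction. ■

**Lemma 2.4:** Unless a trap is reported, Step 3 of Scheme 2.1 and Procedure 2.2 are well defined, and the procedure returns after $O(\log(L/\eta))$ tests.

**Proof:** By the coarea formula, the integral over $c$ of the length of $\{x\in\mathbf X\mid\psi_{\mathbf E}(x)=c\}$ is at most $L$. Hence this length is at most $L/\eta$ for some $c$ in the prescribed interval. The set $\partial A$ lies in the union of this level set and $\partial\mathbf X$, and it is a Jordan curve by Lemma 2.2. This justifies Step 3.

Suppose now that $x_i\notin A$, and let $\mathbf S\subset\mathbf D\setminus\mathbf F_i$ be a nonempty set of stored indices. Then $x_i\in K_{\mathbf S}(c)$. By Lemma 2.2, both $K_{\mathbf S}(c)$ and $K_{\mathbf S}(c)\cap A=K_{\mathbf S\cup\mathbf E}(c)$ are discs. Follow a path in $K_{\mathbf S}(c)$ from $x_i$ to $A$ until it first meets $A$. This shows that some $s$ is accessible for $\mathbf S$, and hence Step 2 of the procedure can be carried out.

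We claim that whenever Step 1 of the procedure is entered,

$$\text{some }s\in(a,b)\text{ is accessible for }\{y(a),y(b)\}. \tag{2.7}$$

Neither $\gamma(a)$ nor $\gamma(b)$ belongs to $K_{\{y(a),y(b)\}}(c)$, so (2.7) holds initially. Whenever (2.7) holds, *every* parameter accessible for $\{y(a),y(b)\}$ lies in $(a,b)$. This is clear if $(a,b)=(0,\ell)$. Otherwise it follows from Lemma 2.3, because two accessible points are joined through $x_i$.

The parameter $s$ found in Step 2 is accessible for each subset of $\{y(a),y(t),y(b)\}$. Hence $s\in(a,b)$ and $s\ne t$, and the same $s$ verifies (2.7) after the update. This proves the claim.

For $s$ as in (2.7), we have $\phi(\gamma(s),y(a))\le c$ and $\phi(\gamma(a),y(a))>c+\eta$. Hence $b-a>\eta/L$. Since $b-a$ starts at $\ell\le4+L/\eta$ and is halved in each pass, the bound follows. ■

**Theorem 2.1:** Suppose that $n=2$ and that Assumption 2.1 holds. Then Scheme 2.1 always stops, and it either reports a trap of a finite set or returns an $x$ with $\psi_{\mathbf D}(x)\le\delta$. It stores $O(\log(2mL/\delta))$ constraint functions at a time, and its expected cost is

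$$O\big(\log(2m)\,\log(2mL/\delta)\big). \tag{2.8}$$

**Proof:** Consider an iteration in which no trap is reported. In both cases of Step 4,

$$\phi(x_{i+1},y)\le(2i+1)\eta\ \text{ on }\mathbf E,\qquad \phi(x_{i+1},y)\le(2i+2)\eta\ \text{ on }\mathbf D\setminus\mathbf F_i. \tag{2.9}$$

Hence $\mathbf F_{i+1}\subset\mathbf F_i\setminus\mathbf E$. The scheme therefore stops with $i\le m$, and a returned point satisfies $\psi_{\mathbf D}(x_i)\le2m\eta=\delta$. At most $k+3$ functions are stored. By Lemma 2.4, each iteration costs $O(\log(L/\eta))$.

It remains to bound the expected number of iterations. Fix a set $U\subset\mathbf X$ of at most $(3L/\eta)^2$ points such that every point of $\mathbf X$ is within $\eta/(2L)$ of $U$. For $u\in U$, let

$$\mathbf H_u\triangleq\{y\in\mathbf F_i\mid\phi(u,y)>(2i+\tfrac32)\eta\}. \tag{2.10}$$

These sets are determined before $\mathbf E$ is drawn. Given the past, the probability that $\mathbf E$ misses some $\mathbf H_u$ with $|\mathbf H_u|>|\mathbf F_i|/2$ is at most $|U|2^{-k}\le1/4$.

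Let $u$ be a point of $U$ nearest to $x_{i+1}$. Then $\mathbf F_{i+1}\subset\mathbf H_u$, and $\mathbf H_u\cap\mathbf E=\emptyset$ by (2.9). Hence $|\mathbf F_{i+1}|\le|\mathbf F_i|/2$, except on an event of conditional probability at most $1/4$. After $\lfloor\log_2m\rfloor+1$ such halvings the set is empty. The expected number of iterations is thus $O(\log(2m))$. ■

**Theorem 2.2:** Suppose that $n=2$, that Assumption 2.1 holds, and that **SP** has margin $\varepsilon$. Then Algorithm 2.1 always stops. Its expected cost is $O(\log^2(L/\varepsilon))$, and it stores $O(\log(L/\varepsilon))$ constraint functions at a time. It either returns a solution of **SP** or reports a trap of a finite set. In particular, it returns a solution whenever **SP** is hereditarily regular.

**Proof:** The choice of $\mathbf D$ gives $\psi\le\psi_{\mathbf D}+\delta$. Hence a point which passes the test in Step 3 solves **SP**, and the point $x$ of Step 1 satisfies $\psi(x)\le2\delta$.

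Suppose that $3\delta\le\varepsilon$. If $\psi(x)\ge-\varepsilon$, then (2.3) and (2.5a) give $\psi_{\mathbf D}(x^+)\le2\delta-\varepsilon\le-\delta$. If $\psi(x)<-\varepsilon$, then (2.5a) gives $\psi_{\mathbf D}(x^+)<-\varepsilon$. In both cases the test is passed.

Consequently the last value of $\delta$ is at least $\min\{1/(2L),\varepsilon^2/9\}$. Since $\delta\le1/(2L)$ throughout, Theorem 2.1 bounds the expected cost of a round by $O(\log^2(1/\delta))$ and its storage by $O(\log(1/\delta))$. The quantity $\log(1/\delta)$ doubles from each round to the next, and summation completes the proof. ■

For general $n$ we use a local measure of the complexity of the feasible set. A nonempty finite set $\mathbf B\subset\mathbf Y$ is a *$\delta$-fence* if *some connected component* of $K_{\mathbf B}(\delta/2)$ is contained in $K_{\mathbf Y}(\delta)$. Nothing is required of the other components.

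**Theorem 2.3:** Let $n$ be arbitrary. Suppose that Assumption 2.1 holds and that **SP** is hereditarily regular, has margin $\varepsilon$, and has an $(\varepsilon/2)$-fence with at most $r$ points. Given $\varepsilon$ and $r$, but not the fence, a solution can be found at expected cost $O(nr^2\log^2(nL/\varepsilon))$.

**Proof:** Let $\delta=\varepsilon/2$ and let $\mathbf B$ be the fence. By Lemma 2.2, $K_{\mathbf B}(\delta/2)$ is connected, so all of it lies in $K_{\mathbf Y}(\delta)$. Take a grid $\mathbf D$ with $m=O(L/\delta)$ points and spacing at most $\delta/(4L)$, and round $\mathbf B$ to a set $\mathbf B'\subset\mathbf D$. Then $\psi_{\mathbf D}(x)>\delta$ implies that

$$\mathbf V(x)\triangleq\{y\in\mathbf D\mid\phi(x,y)>\delta/4\}\quad\text{meets }\mathbf B'. \tag{2.11}$$

Let $U\subset\mathbf X$ be a set of $\lceil4\sqrt nL/\delta\rceil^n$ points such that every point of $\mathbf X$ is within $\delta/(8L)$ of $U$. Give each index in $\mathbf D$ weight 1, and repeat the following steps.

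(a) Draw and retrieve $k=\lceil2r\ln(2|U|)\rceil$ independent indices, with probabilities proportional to the weights. Call their set $\mathbf E$.

(b) Scan at some $x\in K_{\mathbf E}(0)$, which exists by Lemma 2.2. Stop if $\psi_{\mathbf D}(x)\le\delta$.

(c) If $\mathbf V(x)$ carries at most the fraction $1/(2r)$ of the total weight, double the weights on it.

If $u\in U$ is nearest to $x$, then $\{y\in\mathbf D\mid\phi(u,y)>\delta/8\}$ contains $\mathbf V(x)$ and misses $\mathbf E$. Hence the condition in (c) fails with probability at most $|U|(1-1/(2r))^k\le1/2$.

After $t$ doublings, (2.11) gives $2^{t/r}\le me^{t/(2r)}$, so that $t\le6r\ln m$. The expected cost is therefore $O(kr\ln m)$.

At termination $\psi(x)\le5\varepsilon/8$. By (2.3) and (2.5a), the point $x^+=x+h_{\mathbf D}(x)$ satisfies $\psi_{\mathbf D}(x^+)\le-3\varepsilon/8$. Hence $\psi(x^+)\le-\varepsilon/4$. ■

## 3. THE COST OF REGULARITY ALONE

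We now permit scans of all of $\mathbf Y$, and we add a third operation.

(c) A *global call of size $k$* specifies a set of $k$-tuples $(y_1,\dots,y_k)$ in $\mathbf Y^k$, and a real valued score which may depend in any way on the $y_j$ and on the functions $\phi(\cdot,y_j)$. The call returns the lexicographically first tuple of maximum score, together with its $k$ functions. Its cost is $k$.

The set and the score may depend on all earlier information and on random choices. They must be such that the required tuple exists, as it does for a finite set, or for a continuous score on a compact set.

A global call can find a most violated constraint, or sample a violated constraint from a grid. It can also find the $k$ constraints whose addition most increases the global minimum of the discretized problem, which is the type of selection used in [Tur.1].

**Theorem 3.1:** For every $\alpha\in(0,1)$ there is a $c_\alpha>0$ such that the following holds for all $n\ge2$ and all sufficiently small $\varepsilon$. Consider the problems which satisfy Assumption 2.1 with $L=1/\varepsilon$, have margin $\varepsilon$, and have an $(\varepsilon/2)$-fence with at most four points. Suppose that a randomized method using scans, retrievals and global calls solves each of them with probability at least $2/3$, at cost at most $k$. Then

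$$k\ge c_\alpha\,\varepsilon^{-\alpha/4}. \tag{3.1}$$

The method is allowed to know $\varepsilon$, and it need not verify its answer. We construct the problems for $n=2$. For larger $n$, the additional variables do not enter $\phi$ and the proof is unchanged.

Let $N\ge8$ be a multiple of 4. We use coordinates $(s,z)\in[0,N]^2$. An *edge* is an integer triple $e=(t,i,i')$ with $0\le t<N$, $i,i'\in[N/4,3N/4]$ and $|i-i'|\le1$. Let $\mathcal E$ be the set of all edges. A *path* is a set of edges $P=\{(t,p_t,p_{t+1})\mid0\le t<N\}$ with $p_0=N/2$.

Let $\sigma(u)=3u^2-2u^3$ on $[0,1]$, extended by 0 to the left and by 1 to the right. Let $\omega(u)=1-\sigma(2|u|)$. Set $\chi_0\equiv1$, $\chi_N\equiv0$, and $\chi_t(z)=\sigma(2(z-t)+\frac12)$ for $0<t<N$. For $e=(t,i,i')$, define

$$c_e(z)\triangleq i+(i'-i)\,\sigma(2(z-t)-\tfrac12),\qquad \beta_e(s,z)\triangleq(\chi_t(z)-\chi_{t+1}(z))\,\omega(s-c_e(z)). \tag{3.2}$$

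Then $\beta_e\ge0$, and its support lies within distance 2 of $(i,t)$.

Let $g\ge0$ be the function with $g(N/2)=0$ whose derivative is $s-N/2$ truncated to $[-\frac1{12},\frac1{12}]$. For any $Q\subset\mathcal E$, define

$$\Phi_Q(s,z)\triangleq\Big(1-\sum_{e\in Q}\beta_e(s,z)\Big)(1+2z+g(s))+N-z-\tfrac12. \tag{3.3}$$

Each point lies in a bounded number of the supports of the $\beta_e$. Hence there is an absolute constant $C_0\ge1$ such that, with $M=C_0N$, every $\nabla\Phi_Q$ is bounded by $M$ and has Lipschitz constant $M$ on $[0,N]^2$. The functions

$$f_Q(x)\triangleq\Phi_Q(Nx)/(MN^2) \tag{3.4}$$

and their gradients therefore have Lipschitz constant 1 on $\mathbf X$.

**Lemma 3.1:** Let $P$ be a path and let $(s,z)\in[0,N]^2$.

(i) We have $\Phi_P(p_N,N)=-\frac12$. If $\Phi_P(s,z)\le\frac18$, then $z\ge N-\frac58$ and $|s-p_N|<\frac32$.

(ii) If $\Phi_P(s,z)\ge-\frac18$, there is a $v\in\mathbb R^2$ such that

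$$\|v\|^2\le10,\qquad (s,z)+v/8\in[0,N]^2,\qquad\langle\nabla\Phi_P(s,z),v\rangle\le-\tfrac1{16}. \tag{3.5}$$

**Proof:** The functions $c_e$ of consecutive edges agree where their cutoffs overlap. Hence $\beta\triangleq\sum_{e\in P}\beta_e=\omega(s-c(z))$, where $c$ is $C^1$, $|c'|\le3$, and $c(z)=p_t$ for $|z-t|\le\frac14$. Put $q=(1-\beta)(1+2z+g(s))$. Then $q\ge1-\beta\ge0$ and $\Phi_P=q+(N-z)-\frac12$.

(i) The first assertion is immediate. If $\Phi_P\le\frac18$, then both $q$ and $N-z$ are at most $\frac58$. Hence $\beta>0$, so that $|s-c(z)|<\frac12$, while $|c(z)-p_N|\le1$.

(ii) Differentiation gives

$$\partial_s\Phi_P=(1-\beta)g'-(1+2z+g)\,\omega'(s-c), \tag{3.6a}$$

$$\langle\nabla\Phi_P,(c',1)\rangle=(1-\beta)(1+c'g')-\beta,\qquad|c'g'|\le\tfrac14. \tag{3.6b}$$

If $\beta>0$, then $s$ is more than 1 away from $0$ and from $N$, so the horizontal component of $v$ cannot cause an exit from the square. We distinguish four cases.

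(a) Suppose that $\beta\le\frac14$ and $z\ge\frac14$. If $\beta=0$, then $\nabla\beta=0$, and $v=(0,-1)$ gives the derivative $-1$. If $\beta>0$, then $v=-(c',1)$ gives a derivative of at most $-\frac5{16}$.

(b) Suppose that $\beta\le\frac14$ and $z<\frac14$. Then $c=N/2$ and $|s-N/2|\ge\frac14$, so $|g'|=\frac1{12}$. The two terms in (3.6a) do not have opposite signs. The horizontal unit vector pointing toward $N/2$ gives a derivative of at most $-\frac1{16}$.

(c) Suppose that $\beta>\frac14$ and $q\ge\frac14$. Then $u=2|s-c|$ lies in $(0,\frac34)$, and
$$|\omega'(s-c)|=12u(1-u)\ge3u\ge\sigma(u)=1-\beta.$$
The horizontal unit vector pointing toward $c$ gives a derivative of at most $-q+\frac1{12}\le-\frac16$.

(d) Suppose that $\beta>\frac14$ and $q<\frac14$. Then $\beta>\frac34$, and $\Phi_P\ge-\frac18$ implies $z<N-\frac18$. The vector $v=(c',1)$ gives a derivative of at most $-\frac7{16}$. ■

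Next we write $f_P$ as a maximum of constraints, each of which records only that a few edges are *absent* from $P$.

For each closed unit square of the lattice, consider the edges $e$ for which $\beta_e$ does not vanish identically on that square. A *patch* is a nonempty subset of one of these edge sets. There are $O(N^2)$ patches, each of bounded size. For a patch $R$, let $u_R=f_{\mathcal E\setminus R}-f_{\mathcal E}$. Then $0\le u_R=O(N^{-2})$, and each point of $\mathbf X$ lies in a bounded number of the supports of the $u_R$.

Partition $\mathbf Y$ into intervals $I(R,j)$ of equal length, indexed by the patches $R$ and by $j=1,\dots,N$. Let $\rho_{R,j}:\mathbf Y\to[0,1]$ be a smooth function supported in the interior of $I(R,j)$, with maximum 1 and slope $O(N^3)$. Given a path $P$, and a *key* $j(R)\in\{1,\dots,N\}$ for each patch, define

$$\phi(x,y)\triangleq f_{\mathcal E}(x)+\sum_{R\,:\,R\cap P=\emptyset}\rho_{R,j(R)}(y)\,u_R(x). \tag{3.7}$$

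**Lemma 3.2:** The function (3.7) satisfies Assumption 2.1 with $L=O(N)$, and $\psi=f_P$. For every positive

$$\varepsilon\le\varepsilon_N\triangleq1/(15360\,M^2N^2), \tag{3.8}$$

the problem has margin $\varepsilon$ and an $(\varepsilon/2)$-fence with at most four points.

**Proof:** Each $\phi(\cdot,y)$ either equals $f_{\mathcal E}$ or is a convex combination of $f_{\mathcal E}$ and one function $f_{\mathcal E\setminus R}$ with $P\subset\mathcal E\setminus R$. This gives the required smoothness in $x$, and also $\psi\le f_P$. The Lipschitz constant in $y$ is $O(N^3)\,O(N^{-2})$.

On a given unit square, let $R$ consist of all the edges associated with that square which are not in $P$. Then $\phi(\cdot,y)=f_P$ on the rescaled square when $\rho_{R,j(R)}(y)=1$. If $R$ is empty, the same holds for $y=0$. Hence $\psi=f_P$, and one index suffices for each square.

If $\psi(x)\ge-\varepsilon_N$, then $\Phi_P(Nx)\ge-\frac18$. Take $v$ from Lemma 3.1, and apply (2.5b) with $x'=x+\tau v/N$ and $\tau=1/(480M)$. We obtain

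$$MN^2\theta(x)\le-\frac\tau{16}+5M\tau^2+10M\tau^2=-\frac1{15360M}, \tag{3.9}$$

which proves the assertion about the margin.

Finally, let $\mathbf B$ consist of the indices for the four squares of $[p_N-2,p_N+2]\times[N-1,N]$. Then $\psi_{\mathbf B}=\psi$ on the corresponding rectangle in $\mathbf X$. By Lemma 3.1(i), $\psi>\varepsilon/4$ on the boundary of this rectangle relative to $\mathbf X$. Hence the component of $K_{\mathbf B}(\varepsilon/4)$ which contains $(p_N/N,1)$ stays in the rectangle, and $\psi\le\varepsilon/4$ on it. ■

**Proof of Theorem 3.1:** Let $N$ be the largest multiple of 4 with $\varepsilon_N\ge\varepsilon$. Then $N$ is of order $\varepsilon^{-1/4}$, and for small $\varepsilon$ the problems (3.7) belong to the stated class. Below, $C$ denotes constants which depend only on $\alpha$.

By Theorem 1.1 in [Ben.1], there is an integer valued process $(W_t)$ with steps $\pm1$ such that

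$$\Pr(W_{t+j}=i\mid W_0,\dots,W_t)\le Cj^{-\alpha}\quad\text{for all }t\ge0,\ j\ge1,\ i\in\mathbb Z. \tag{3.10}$$

We may take $W_0=0$. With $T=N/4$, the process defines a path by $p_t=N/2+W_{\min\{t,T\}}$.

Draw a path $P^1$ in this way. Choose $t_0$ independently and uniformly from $\{0,\dots,T-1\}$. Obtain $P^2$ by keeping the first $t_0$ steps and redrawing the remaining ones from their conditional distribution. The pairs $(P^1,P^2)$ and $(P^2,P^1)$ have the same law. For $1\le t\le T$,

$$\Pr(t_0<t,\ p^2_t=i\mid P^1)\le\frac CT\sum_{j=1}^{T}j^{-\alpha}\le CN^{-\alpha}. \tag{3.11}$$

An edge $(t,i,i')\notin P^1$ can belong to $P^2$ only if $t_0<t'$ and $p^2_{t'}=i'$, where $t'=\min\{t+1,T\}$. Therefore

$$\Pr(e\in P^2\mid P^1)\le CN^{-\alpha}\ \text{ for }e\notin P^1,\qquad\Pr(|p^1_N-p^2_N|<3)\le CN^{-\alpha}. \tag{3.12}$$

Choose the keys uniformly and independently of each other and of the paths. Let $\phi^1,\phi^2$ be given by (3.7) for $P^1,P^2$, with the same keys. Run the method on both problems with the same random choices.

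Call an index $y$ *revealing* if $y\in I(R,j(R))$ for a patch $R$ which meets exactly one of the two paths. Let $\Omega_1$ be the event that the first run does one of the following:

(a) It obtains a revealing index through a retrieval or a global call.

(b) It scans at a point in the support of some $u_R$ such that $R$ meets $P^2\setminus P^1$.

Define $\Omega_2$ symmetrically for the second run.

We first show that outside $\Omega_1\cup\Omega_2$ the two runs coincide. Suppose that they agree up to some operation, which is then requested in both.

If it is a scan at $x$, note that every term in which $\phi^1$ and $\phi^2$ differ has a patch meeting $P^1\setminus P^2$ or $P^2\setminus P^1$. All these terms vanish near $x$, so the answers agree. If it is a retrieval, the answers agree because $\phi^1(\cdot,y)=\phi^2(\cdot,y)$ for every $y$ which is not revealing.

If it is a global call, neither of the two returned tuples contains a revealing index. Each of them thus has the same score in both problems, and so each is a maximizer in both. The lexicographic rule makes them equal. Induction now shows that the runs coincide.

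To bound $\Pr(\Omega_1)$, condition on the random choices of the method, on $P^1$, and on the keys of the patches disjoint from $P^1$. These determine the first run, which involves at most $k$ scan points and obtained indices in total.

A scan point satisfies (b) only if $P^2$ contains one of a bounded number of specified edges outside $P^1$. The same is necessary for an index $y\in I(R,j)$ with $R\cap P^1=\emptyset$ to be revealing. If instead $R$ meets $P^1$, then $y$ is revealing only if $j(R)=j$, and this has conditional probability $1/N$. By (3.12) and symmetry,

$$\Pr(\Omega_1)=\Pr(\Omega_2)\le CkN^{-\alpha}. \tag{3.13}$$

Both runs succeed with probability at least $1/3$. If both succeed with the same output, then $|p^1_N-p^2_N|<3$ by Lemma 3.1(i). Hence (3.12) and (3.13) give $\frac13\le C(k+1)N^{-\alpha}$, which implies (3.1) for small $\varepsilon$. ■

For the matching upper bound we use Theorem 4.2 in [Hol.1]. It states that if $f$ has a gradient with Lipschitz constant $\lambda$ on $[0,1]^2$, then $O(\sqrt{\lambda/\delta})$ values of $f$ suffice to find a $\delta$-KKT point $x$. Such a point satisfies $\langle\nabla f(x),x'-x\rangle\ge-2\delta\|x'-x\|$ for all $x'\in[0,1]^2$.

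**Theorem 3.2:** Suppose that $n=2$, that Assumption 2.1 holds, and that a margin $\varepsilon$ is known. Then **SP** can be solved deterministically with $O(\varepsilon^{-1/4})$ global calls of size 3.

**Proof:** Let

$$f(x)\triangleq\min_{x'\in\mathbf X}\{\psi(x')+\|x'-x\|^2\}, \tag{3.14}$$

and let $p(x)$ be the minimizer. The functions $\phi(\cdot,y)+\|\cdot-x\|^2$ are strongly convex. By Helly's theorem, $f(x)$ is the largest value obtained when $\psi$ is replaced in (3.14) by $\psi_{\mathbf E}$, with $\mathbf E$ a triple. By strong convexity, a maximizing triple also has the minimizer $p(x)$. Hence one global call of size 3 yields both $f(x)$ and $p(x)$.

The point $p(x)$ is the proximal point of $2x$ for the convex function $\psi+\frac12\|\cdot\|^2$ restricted to $\mathbf X$. Hence $p$ has Lipschitz constant 2, and $\nabla f(x)=2(x-p(x))$ has Lipschitz constant at most 6.

Apply the quoted theorem with $\delta=\sqrt\varepsilon/2$. Let $x$ be its output and let $p=p(x)$. The choice $x'=p$ gives $\|x-p\|\le\delta$.

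Since $p$ is the minimizer in (3.14), the directional derivative satisfies $\psi'(p;h)\ge-2\delta\|h\|$ whenever $p+h\in\mathbf X$. This derivative is the maximum of $\langle\nabla_x\phi(p,y),h\rangle$ over the indices active at $p$. Consequently

$$\theta(p)\ge\min_h\{-2\delta\|h\|+\tfrac12\|h\|^2\}=-\varepsilon/2, \tag{3.15}$$

and (2.3) implies that $\psi(p)<-\varepsilon$. ■

## 4. CONCLUSION

For two design variables, the two hypotheses contrasted in [Pol.1] differ exponentially in the amount of constraint information needed to reach feasibility. Regularity of the semi-infinite problem gives finite termination, but even globally optimized discretization points cannot reduce the worst-case cost below $\varepsilon^{-1/4+o(1)}$. Regularity of the discretizations permits a method with constraint dropping whose expected cost is $O(\log^2(L/\varepsilon))$.

These bounds do not include the work spent on the finite nonconvex subproblems, which can be substantial. For three or more variables, our polylogarithmic bound requires a small fence. We do not know whether hereditary regularity alone suffices there, since Lemma 2.3 is specific to the plane.
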